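\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Reg}{\mathrm{Reg}_T}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\spn}{\operatorname{sp}}
\newcommand{\eb}{\epsilon_{\mathrm{bias}}}
\newcommand{\ex}{\epsilon_{\mathrm{exp}}}

\title{Beyond the Square-Root Error Floor: Regret Analysis of Average-Reward Unichain MDPs via Policy Rounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regret bounds for policy gradient methods with general parameterization contain a term $T\sqrt{\eb}$, where $\eb$ is the policy approximation error. In unichain Markov Decision Processes (MDPs), Ganesh and Aggarwal obtained $\tilde O(T(\sqrt{\eb}+\sqrt{\epsilon_{\mathrm{app}}})+\sqrt T)$, where $\epsilon_{\mathrm{app}}$ is the critic error. We show that this rate can be beaten unless near-ties between actions are common. If the states whose two best actions are within $u$ of each other have stationary mass $O(u^\alpha)$, our algorithm has regret
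$\tilde O\big(T\eb^{(1+\alpha)/(2+\alpha)}+T^{1/(2+\alpha)}\big)$, without knowing $\alpha$ or $\eb$. The case $\alpha=0$ always holds and gives the earlier rate without the critic error. An action gap $\Gamma$ gives $\tilde O((T\eb+1)/\Gamma)$, and the regret is polylogarithmic once the approximation residual is pointwise small relative to $\Gamma$, even though it is not zero. The exponent of $\eb$ is optimal for every $\alpha$. The key step is to round a nearly stationary policy to one outside the parameterized class. A second algorithm obtains polylogarithmic regret without Fisher non-degeneracy.
\end{abstract}

\section{Introduction}

In average-reward Reinforcement Learning (RL), an agent learns from one uninterrupted trajectory and is judged by its regret against the optimal long-run reward. Policy Gradient (PG) methods are attractive here because their memory depends on the number of policy parameters and not on the number of states.

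Ganesh and Aggarwal \cite{GA} extended the regret analysis of such methods from ergodic to unichain MDPs, which may be periodic and may have transient states. Their algorithm NAC-B satisfies
\begin{equation}\label{eq:old}
\E[\Reg]\le\tilde O\Big(T\big(\sqrt{\eb}+\sqrt{\epsilon_{\mathrm{app}}}\big)+\sqrt T\,(C^2C_{\mathrm{tar}}+C_{\mathrm{tar}})\Big),
\end{equation}
where $C=C_{\mathrm{hit}}+C_{\mathrm{tar}}$ is a sum of two hitting-time constants.

For long horizons the linear term dominates \eqref{eq:old}. Naskar et al.\ \cite[Corollary 3.6]{Naskar} recently showed how much this term concedes. If Fisher non-degeneracy and the bound $\eb$ hold at every parameter, then the initial policy is already $O(\sqrt{\eb})$-optimal. Under those hypotheses, only a smaller linear term can improve substantially on never updating the policy.

We obtain such a term. A Fisher non-degenerate policy must keep randomizing, so it loses a little at many states where it already favours the correct action. This loss can be removed by rounding nearly deterministic action distributions. Near a stationary point of the objective, the remaining loss comes from near-ties and from states with a large approximation residual. The second contribution is quadratic in the residual.

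\subsection{Related works}

\begin{table}[t]
\centering\small
\begin{tabular}{|l|c|c|c|}
\hline
\textbf{Algorithm}&\textbf{Linear term}&\textbf{Sublinear term}&\textbf{Ergodicity-free}\\\hline
PHAPG \cite{GMA1}&$T\sqrt{\eb}$&$\sqrt T$&No\\\hline
NAC-B \cite{GA}&$T(\sqrt{\eb}+\sqrt{\epsilon_{\mathrm{app}}})$&$\sqrt T$&Yes\\\hline
Theorem \ref{thm:main}, no margin&$T\sqrt{\eb}$&$\sqrt T$&Yes\\
Theorem \ref{thm:main}, margin exponent $\alpha$&$T\eb^{(1+\alpha)/(2+\alpha)}$&$T^{1/(2+\alpha)}$&Yes\\
Theorem \ref{thm:main}, action gap&$T\eb$, or $0$&$\operatorname{polylog}T$&Yes\\\hline\hline
Exploratory NPG \cite{Naskar}&$T\sqrt{\ex}$&$T^{2/3}$&No\\\hline
Theorem \ref{thm:exp}, action gap&$T\ex$, or $0$&$\operatorname{polylog}T$&Yes\\\hline
\end{tabular}
\caption{Regret with general parameterization, up to problem constants and logarithms. The entry $0$ applies when the residual is pointwise small relative to the gap. The last two rows do not need Fisher non-degeneracy. The row for \cite{Naskar} is what their sample complexity gives by exploring and then committing, in terms of the mean-squared error $\ex$ of their fit.}
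\end{table}

\textbf{General Parameterization:} In ergodic MDPs, the sublinear term was reduced from $T^{3/4}$ \cite{Bai} to $\sqrt T$ \cite{GMA1}, and \cite{GMA2} gives the corresponding convergence rate for actor-critic. Naskar et al.\ \cite{Naskar} replace Fisher non-degeneracy by a regression on exploratory actions. They reach accuracy $\epsilon$ above an error floor with $\tilde O(\epsilon^{-2})$ samples. Their floor is the signed mean of the residual, which is at most its root mean square. All of these floors are of first order in the residual.

\textbf{Tabular and Linear Approaches:} Policy methods for multichain and weakly communicating tabular MDPs are studied in \cite{LR,LRA}. Arda and Eryilmaz \cite{AE} analyze policy mirror descent with tabular and linear critics in ergodic MDPs, up to a critic-error floor. Gap-dependent logarithmic regret is classical in the tabular case \cite{BK,AO}, with constants that grow with the number of states.

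\textbf{Gaps and Margins:} That a margin converts regression error into a smaller decision error is known from classification \cite{AT}. Farahmand \cite{Far} and Hu et al.\ \cite{HKU} developed this for policies that are greedy for an estimated $Q$-function. In linear bandits and linear MDPs, uniform misspecification sufficiently far below the gap causes no linear regret \cite{ZHFG,ZFHG}. We borrow this principle. Those works control the values of the competing actions. In contrast, $\eb$ concerns only optimal actions at states visited by the optimal policy, so it does not justify acting greedily on the fitted advantage. Deploying a deterministic version of a learned stochastic policy is studied, for continuous actions, in \cite{MMMP}.

\subsection{Main contributions}

We propose Policy Gradient with Rounding (PG-R, Algorithm \ref{alg}) and prove the following.
\begin{itemize}
\item \textbf{Smaller Linear and Sublinear Terms:} PG-R attains the worst-case rate of \eqref{eq:old} and adapts to the margin of the MDP, improving both exponents (Theorem \ref{thm:main}, Corollary \ref{cor}).
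\item \textbf{Polylogarithmic Regret without Fisher Non-Degeneracy:} Under an action gap, a vote among the iterates of exploratory Natural Policy Gradient (NPG) has the same qualitative guarantee (Theorem \ref{thm:exp}).
\item \textbf{Lower Bounds:} No algorithm has a better exponent of $\eb$. No algorithm confined to the policy class can beat $T\sqrt{\eb}$, even with an action gap (Theorem \ref{thm:lower}).
\item \textbf{Technical Challenges:} Rounding changes the Markov chain, and a single wrong action can lead to states about which $\eb$ says nothing. Lemma \ref{lem:round} handles both problems by rounding cautiously and comparing two Poisson equations for the same function.
\end{itemize}

\section{Problem Formulation and Preliminaries}

Consider an MDP with finite state space $\mathcal S$, finite action space $\mathcal A$ with $|\mathcal A|\ge2$, unknown kernel $P$ and unknown reward $r:\mathcal S\times\mathcal A\to[0,1]$. A stationary policy $\pi$ is \emph{unichain} if its transition matrix $P^\pi$ has one recurrent class. Let $d^\pi$ be its stationary distribution, $\nu^\pi(s,a)=d^\pi(s)\pi(a|s)$ and $J(\pi)=\E_{\nu^\pi}[r]$. Its value and advantage functions are determined by
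\[
A^\pi(s,a)=r(s,a)-J(\pi)+\sum_{s'}P(s'|s,a)V^\pi(s')-V^\pi(s),\qquad \sum_a\pi(a|s)A^\pi(s,a)=0,
\]
and $\E_{d^\pi}[V^\pi]=0$. We measure its Ces\`aro convergence by
\[
\tau(\pi)=\max\Big\{1,\ \sup_{s,t}\Big\|\sum_{k=0}^{t-1}\big((P^\pi)^k(s,\cdot)-d^\pi\big)\Big\|_{\TV}\Big\},
\]
where $\|\cdot\|_{\TV}=\frac12\|\cdot\|_1$. We write $\spn(f)=\max f-\min f$.

The learner is given a class $\{\pi_\theta:\theta\in\R^d\}$ and an initial parameter $\theta_0$. Let $\pi^*$ be a policy satisfying the optimality equation, that is, $A^{\pi^*}\le0$. Every unichain MDP has one \cite[Section 8.4]{Put}. Write $J^*,P^*,d^*,\nu^*$ for its associated quantities, and set
\[
\Delta(\pi)=J^*-J(\pi),\qquad \Reg=\sum_{t=0}^{T-1}\big(J^*-r(s_t,a_t)\big),\qquad T\ge2.
\]
We abbreviate $J(\pi_\theta)$ and $\Delta(\pi_\theta)$ to $J(\theta)$ and $\Delta(\theta)$.

\begin{assumption}\label{as:uni}
The policies $\pi_\theta$ and $\pi^*$ are unichain, with $\tau(\cdot)\le\tau$ for a known integer $\tau$.
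\end{assumption}

\begin{remark}
Lemma 2 of \cite{GA} bounds the same sums, taken from $k=1$, by $C$. Hence $\tau(\pi_\theta)\le1+C$. As in \cite{Naskar}, we take the optimal policy to be optimal among all policies, so our regret is at least the regret against $\sup_\theta J(\theta)$ used in \cite{GA}. If $\pi^*$ is a limit of policies in the class, then $\tau(\pi^*)\le1+C$ by passing to the limit. Otherwise the bound on $\tau(\pi^*)$ is an additional requirement. We do not treat a comparator that is merely best in its class.
\end{remark}

Define $\gap(s,a)=-A^{\pi^*}(s,a)\ge0$. The smallest gap at each state is zero. The \emph{margin} $\Gamma(s)$ is the second smallest, counted with multiplicity. If $\Gamma(s)>0$, then $\pi^*$ plays a unique action $a^*(s)$ at $s$. For a unichain policy $\pi$, define
\[
W^\pi=V^{\pi^*}-V^\pi-\min(V^{\pi^*}-V^\pi),\quad
g^\pi(s)=\sum_a\pi(a|s)\gap(s,a),\quad
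z^\pi(s)=\sum_a\pi^*(a|s)A^\pi(s,a).
\]
By definition, $A^\pi(s,a)+\gap(s,a)=\Delta(\pi)+W^\pi(s)-\sum_{s'}P(s'|s,a)W^\pi(s')$. Averaging over $a\sim\pi$ and over $a\sim\pi^*$ gives the two Poisson equations
\begin{equation}\label{eq:two}
(I-P^\pi)W^\pi=g^\pi-\Delta(\pi),\qquad (I-P^*)W^\pi=z^\pi-\Delta(\pi).
\end{equation}
In particular, $\Delta(\pi)=\E_{d^\pi}[g^\pi]=\E_{d^*}[z^\pi]$. Since $W^\pi,g^\pi\ge0$, they also give
\begin{equation}\label{eq:W}
W^\pi\ge g^\pi-\Delta(\pi),\qquad (P^\pi)^tW^\pi\le W^\pi+t\Delta(\pi).
\end{equation}

Let $\psi_\theta(s,a)=\nabla_\theta\log\pi_\theta(a|s)$. The policy gradient theorem \cite{Sutton} states that $\nabla J(\theta)=\E_{\nu^{\pi_\theta}}[A^{\pi_\theta}\psi_\theta]$. The Fisher matrix is $F(\theta)=\E_{\nu^{\pi_\theta}}[\psi_\theta\psi_\theta^\top]$, and the NPG direction is $\omega^*_\theta=F(\theta)^\dagger\nabla J(\theta)$.

\section{Proposed Algorithm}

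PG-R runs in phases of increasing accuracy. In each phase it takes normalized gradient steps for as long as they measurably help. It then tries a rounded policy, and keeps that policy for good if it is clearly better. With $G_1,G_2,\mu$ as in Section \ref{sec:as}, the parameters are
\begin{gather*}
\ell=\lceil8\log T\rceil,\qquad n=16\tau,\qquad B=n\ell,\qquad L=B(G_2+4\ell G_1^2),\\
h=\frac{\mu}{2G_1L},\qquad \chi=\frac{8G_1}{\mu h},\qquad M=B\ell\chi^3 .
\end{gather*}
Thus $M=O(\tau^4\log^8T)$ for fixed $G_1,G_2,\mu$. Also $G_1Bh\le1$ and $G_2Bh^2\le1$.

\textbf{Estimation subroutine:} Periodicity is handled by sampling at random times, a standard device \cite{ALW}. Let $\sigma_i$ denote a sum of $i$ independent uniform variables on $\{0,\dots,n-1\}$, so that $\sigma_i<ni$. The call $\textsc{Estimate}(\pi,\delta)$ plays $\pi$ for $\lceil32\ell/\delta^2\rceil$ consecutive blocks of $2B$ steps. In each block it draws fresh independent copies $\sigma,\sigma'$ of $\sigma_\ell$. Counting time from the start of the block, it records $r(s_\sigma,a_\sigma)$ and, if $\pi=\pi_\theta$, also
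\[
\psi_\theta(s_\sigma,a_\sigma)\,Y,\qquad\text{where } Y=\sum_{t=\sigma}^{\sigma+\sigma'}r(s_t,a_t).
\]
It returns the respective averages $\hat J$ and $\hat\nabla$.

\textbf{Rounding subroutine:} Let $\kappa_i=1/(16ni)$. At a state where some action has probability at least $1-\kappa_i$ under $\pi$, the policy $\textsc{Round}_i(\pi)$ plays that action. Elsewhere it agrees with $\pi$. It can be computed on the fly at the visited states.

\begin{algorithm}[h]
\caption{Policy Gradient with Rounding (stopped at time $T$)}\label{alg}
\begin{algorithmic}[1]
\State $\theta\gets\theta_0$
\For{$j=0,1,2,\dots$}
\State $\eta_j\gets2^{-j}$, \ $\delta_j\gets\eta_j/\chi$, \ $i_j\gets j+\lceil\log_2n\rceil$
\Repeat
\State $(\hat J,\hat\nabla)\gets\textsc{Estimate}(\pi_\theta,\delta_j)$
\State $\theta'\gets\theta+h\hat\nabla/\|\hat\nabla\|$ \Comment{any unit vector if $\hat\nabla=0$}
\State $\hat J'\gets\textsc{Estimate}(\pi_{\theta'},\delta_j)$
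\State If $\hat J'\ge\hat J+3\delta_j$, accept the step and set $\theta\gets\theta'$
\Until{the step is not accepted}
\State $\hat\pi_j\gets\textsc{Round}_{i_j}(\pi_\theta)$, \ $\hat J''\gets\textsc{Estimate}(\hat\pi_j,\delta_j)$
\State If $\hat J''\ge\hat J+5\eta_j$, \emph{commit}: play $\hat\pi_j$ until time $T$
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Regret Guarantees for Unichain MDPs}

\subsection{Assumptions}\label{sec:as}

Let $\Theta=\{\theta:J(\theta)\ge J(\theta_0)\}$. Without loss of generality, $G_1,G_2\ge1\ge\mu$ below.

\begin{assumption}\label{as:score}
For all $\theta,\theta',s,a$, we have $\|\psi_\theta(s,a)\|\le G_1$ and $\|\psi_\theta(s,a)-\psi_{\theta'}(s,a)\|\le G_2\|\theta-\theta'\|$.
\end{assumption}

\begin{assumption}\label{as:fnd}
There is $\mu>0$ such that $F(\theta)\succeq\mu I$ for all $\theta\in\Theta$.
\end{assumption}

\begin{definition}\label{def:bias}
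For $\gamma\ge0$, the policy approximation error with tolerance $\gamma$ is
\[
\eb(\gamma)=\sup_{\theta\in\Theta}\tfrac12\,\E_{\nu^*}\Big[\big(|A^{\pi_\theta}-\psi_\theta^\top\omega_\theta^*|-\gamma\big)_+^2\Big].
\]
We write $\eb=\eb(0)$, and call $A^{\pi_\theta}-\psi_\theta^\top\omega^*_\theta$ the residual.
\end{definition}

\begin{definition}
The margin profile $m(u)$ is the supremum of $d(\{s:\Gamma(s)<u\})$ over $d\in\{d^*\}\cup\{d^{\pi_\theta}:\theta\in\Theta\}$.
\end{definition}

\textbf{Comments on the assumptions:} Assumptions \ref{as:score} and \ref{as:fnd} and the quantity $\eb$ are those of \cite{GA}, except that the last two involve only $\Theta$. With this restriction the initial policy can be far from optimal (Theorem \ref{thm:lower}(ii)). We need no critic, and smoothness of $J$ is not assumed. The tolerance only helps, since $\eb(\gamma)\le\eb$. The profile $m\le1$ is a property of the instance and imposes no condition.

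\subsection{Main Result}

Throughout, $c$ denotes an absolute constant that may change from line to line.

\begin{theorem}[Main Result]\label{thm:main}
Under Assumptions \ref{as:uni}--\ref{as:fnd}, Algorithm \ref{alg} satisfies both of the following from any initial state.
\begin{enumerate}
\item[(a)] $\E[\Reg]\le c\,T\sqrt{\eb}+c\sqrt{MT}$, where $\sqrt{MT}=\tilde O(\tau^2\sqrt T)$.
\item[(b)] There is an absolute constant $c_0>0$ with the following property. For every $u\in(0,1]$, with $\iota=1+\log\frac{\tau G_1}{\mu u}$ and $\gamma=c_0u/(\tau\iota)^2$,
\[
\E[\Reg]\le c\,T\Big(u\,m(u)+\frac{\tau^3\iota^2\,\eb(\gamma)}{u}\Big)+\frac{cM}{u}\Big(\tau^2\iota^2+\frac{G_1^2}{\mu}\Big).
\]
\end{enumerate}
\end{theorem}

The algorithm does not use $u$, $m$ or $\eb$. Neither $\gamma$ nor the coefficient of $T$ depends on $T$.

\begin{corollary}\label{cor}
Let $\tilde O$ hide polynomials in $\tau,G_1,G_2,1/\mu$ and logarithmic factors.
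\begin{enumerate}
\item[(i)] If $m(u)=O(u^\alpha)$ for some $\alpha\ge0$, then $\E[\Reg]=\tilde O\big(T\eb^{(1+\alpha)/(2+\alpha)}+T^{1/(2+\alpha)}\big)$.
\item[(ii)] If $m(\Gamma)=0$ for some $\Gamma\in(0,1]$, then $\E[\Reg]=\tilde O\big((T\eb+1)/\Gamma\big)$.
\item[(iii)] If in addition $\eb(\gamma)=0$ for the tolerance $\gamma$ corresponding to $u=\Gamma$, then $\E[\Reg]=O(\log^8T)$, with a constant that depends only on $\tau,G_1,G_2,\mu,\Gamma$.
\end{enumerate}
\end{corollary}
\begin{proof}
In (b), take $u=\min\{1,(\eb+1/T)^{1/(2+\alpha)}\}$ for (i), and $u=\Gamma$ for (ii) and (iii).
\end{proof}

The proof of Theorem \ref{thm:main} is in Appendix \ref{app:main}. It rests on two lemmas.

\textbf{Curvature is proportional to suboptimality:} Because $\Delta(\theta)$ is the expectation of a nonnegative function, its curvature shrinks with its value. This is why steps of fixed length suffice. Mei et al.\ \cite{Mei} used a related non-uniform smoothness to analyze normalized softmax PG.

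\begin{lemma}\label{lem:smooth}
Let $T\ge M$. For every $\theta$ and every unit vector $v$,
\[
\Delta(\theta+hv)\le3\Delta(\theta)+T^{-2},\qquad
J(\theta+hv)-J(\theta)\ge h\,v^\top\nabla J(\theta)-Lh^2\Delta(\theta)-T^{-2}.
\]
\end{lemma}

\textbf{Rounding squares the error:} When a step is rejected, $\omega_\theta^*$ is small, so $z^{\pi_\theta}$ is close to the residual. The usual analysis takes its mean and obtains $\sqrt{\eb}$. We use its values state by state. By the second equation in \eqref{eq:two}, $W^{\pi_\theta}$ is nearly constant under $d^*$, and we show that this constant is small. By the first, $W^{\pi_\theta}$ is large wherever a clearly wrong action has appreciable probability. Such states are therefore rare.

\begin{lemma}\label{lem:round}
Let $\pi$ be unichain with $\tau(\pi)\le\tau$. Let $i\ge1$, $b=ni$ and $\hat\pi=\textsc{Round}_i(\pi)$.
\begin{enumerate}
\item[(i)] The policy $\hat\pi$ is unichain, and under $\hat\pi$ the law of $s_{\sigma_k}$ is within $4^{-k}$ of $d^{\hat\pi}$ from any start, for every $k$. Moreover, $\spn(V^{\hat\pi})\le2n/3$ and $\Delta(\hat\pi)\le2\Delta(\pi)+n4^{-i}$.
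\item[(ii)] Let $u,\gamma>0$ satisfy $n4^{-i}\le\gamma\le u/(384b^2)$. Suppose that $\{s:\Gamma(s)<u\}$ has mass at most $m$ under both $d^\pi$ and $d^*$, and that $x:=\|(|z^\pi|-\gamma)_+\|_{L^2(d^*)}\le\gamma$. Then
\[
\Delta(\hat\pi)\le um+192\,n^2b\,x^2/u .
\]
\end{enumerate}
\end{lemma}

\subsection{Removing Fisher non-degeneracy}

Softmax policies become Fisher degenerate as they approach a deterministic optimum. To cover them we use the exploratory regression of \cite{Naskar}. Fix behaviour policies $\beta_\theta$. With $s\sim d^{\pi_\theta}$ and $a\sim\beta_\theta(\cdot|s)$, let
\[
\Sigma_\theta=\E[\psi_\theta\psi_\theta^\top],\qquad q_\theta=\E[A^{\pi_\theta}\psi_\theta],\qquad w_\theta=\Sigma_\theta^\dagger q_\theta .
\]
Define $\ex(\gamma)$ as in Definition \ref{def:bias}, with $w_\theta$ in place of $\omega^*_\theta$ and $\R^d$ in place of $\Theta$, and let $\ex=\ex(0)$. Put
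\[
D=\max_{s,a}\log\frac1{\pi_{\theta_0}(a|s)},\qquad H=\lceil\ell G_1^2/\mu\rceil,\qquad R=2BH/G_1 .
\]
The algorithm \emph{NPG with Voting} makes $K$ updates $\theta_{k+1}=\theta_k+\lambda\hat w_k$. Here $\lambda=\sqrt{2D/(G_2R^2K)}$, and $\hat w_k$ is the estimate of $w_{\theta_k}$ constructed in Appendix \ref{app:exp}. From then on it plays $\arg\max_a\sum_{k<K}\pi_{\theta_k}(a|s)$.

\begin{theorem}\label{thm:exp}
Let Assumption \ref{as:score} hold, and let every stationary policy be unichain with $\tau(\pi)\le\tau$. Suppose that the nonzero eigenvalues of every $\Sigma_\theta$ are at least $\mu$, and that $\Gamma(s)\ge\Gamma\in(0,1]$ for all $s$. Set $\gamma=\Gamma^2/(3000\tau^2)$. If $K\ge32R^2(G_2D+G_1^2\ell)/\gamma^2$, then NPG with Voting satisfies
\[
\E[\Reg]\le\frac{2\tau\,T\,\ex(\gamma)}{\gamma^2}+K(H+2)B+3\tau .
\]
\end{theorem}

For the smallest such $K$, the middle term is $O(\log^7T)$. If $\Gamma$ is unknown, $K=\lceil R^2\ell^2\rceil$ is admissible for all large $T$ and gives $O(\log^8T)$. As an example, tabular softmax with uniform $\beta_\theta$ satisfies the eigenvalue condition and has $\ex=0$ whenever all policies are irreducible.

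\subsection{Lower bounds}

\begin{theorem}\label{thm:lower}
All instances below satisfy Assumptions \ref{as:uni}--\ref{as:fnd} with $\tau=1$ and with $G_1,G_2,\mu$ independent of $T$.
\begin{enumerate}
\item[(i)] Let $\Gamma\in(0,1]$ and let $\zeta\in(0,1]$ be rational. For every $T$ and every algorithm, there is an instance with $\eb\le\zeta\Gamma^2$ and $m(u)=\zeta\mathbf1\{u>\Gamma\}$ on $(0,1]$, on which $\E[\Reg]\ge T\zeta\Gamma/4$.
\item[(ii)] For every small enough $\xi>0$, there is an instance with $\Delta(\theta_0)=1/4$, $m(1)=0$ and $\eb\le2\xi^2$, on which every algorithm that plays only policies $\pi_\theta$ has $\E[\Reg]\ge\xi T$. On this instance Algorithm \ref{alg} has regret $O(\log^8T)$.
\end{enumerate}
\end{theorem}

Writing $\epsilon=\zeta\Gamma^2$, the bound in (i) is $T\epsilon/(4\Gamma)$. If $\zeta=\Gamma^\alpha$, then $m(u)\le u^\alpha$ and the bound is $T\epsilon^{(1+\alpha)/(2+\alpha)}/4$. These match the linear term of Theorem \ref{thm:main}(b) up to the factor $\tau^3\iota^2$.

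\section{Conclusion}

The term $T\sqrt{\eb}$ can be avoided when near-ties are rare, provided the learner may leave its policy class. Rounding attains the optimal exponent of $\eb$ for every margin exponent. It removes the linear term when the residual is small relative to the action gap. We have not optimized the powers of $\tau$ and $\log T$, and our lower bounds concern only the linear term. It remains open whether the adaptivity of Theorem \ref{thm:main} is possible in the setting of Theorem \ref{thm:exp}.

\begin{thebibliography}{99}\small
\bibitem{AKLM} A. Agarwal, S. Kakade, J. Lee, G. Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. \emph{JMLR}, 2021.
\bibitem{ABH} N. Agarwal, B. Bullins, E. Hazan. Second-order stochastic optimization for machine learning in linear time. \emph{JMLR}, 2017.
\bibitem{ALW} D. Aldous, L. Lov\'asz, P. Winkler. Mixing times for uniformly ergodic Markov chains. \emph{Stochastic Process. Appl.}, 1997.
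\bibitem{AE} E. Arda, A. Eryilmaz. Sharp convergence and sample complexity of policy mirror descent for average-reward MDPs. arXiv:2610.04117, 2026.
\bibitem{AT} J.-Y. Audibert, A. Tsybakov. Fast learning rates for plug-in classifiers. \emph{Ann. Statist.}, 2007.
\bibitem{AO} P. Auer, R. Ortner. Logarithmic online regret bounds for undiscounted reinforcement learning. \emph{NeurIPS}, 2006.
\bibitem{Bai} Q. Bai, W. U. Mondal, V. Aggarwal. Regret analysis of policy gradient algorithm for infinite horizon average reward Markov decision processes. \emph{AAAI}, 2024.
\bibitem{BK} A. Burnetas, M. Katehakis. Optimal adaptive policies for Markov decision processes. \emph{Math. Oper. Res.}, 1997.
\bibitem{Far} A.-m. Farahmand. Action-gap phenomenon in reinforcement learning. \emph{NeurIPS}, 2011.
\bibitem{GA} S. Ganesh, V. Aggarwal. Regret analysis of average-reward unichain MDPs via an actor-critic approach. \emph{NeurIPS}, 2025. arXiv:2505.19986.
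\bibitem{GMA1} S. Ganesh, W. U. Mondal, V. Aggarwal. Order-optimal regret with novel policy gradient approaches in infinite-horizon average reward MDPs. \emph{AISTATS}, 2025.
\bibitem{GMA2} S. Ganesh, W. U. Mondal, V. Aggarwal. A sharper global convergence analysis for average reward reinforcement learning via an actor-critic approach. \emph{ICML}, 2025.
\bibitem{HKU} Y. Hu, N. Kallus, M. Uehara. Fast rates for the regret of offline reinforcement learning. \emph{COLT}, 2021.
\bibitem{LR} J. Lee, E. K. Ryu. Policy gradient algorithms in average-reward multichain MDPs. arXiv:2602.18003, 2026.
\bibitem{LRA} J. Lee, E. K. Ryu, V. Aggarwal. Learning policy from a single trajectory in average-reward Markov decision process. arXiv:2606.16729, 2026.
\bibitem{Mei} J. Mei, Y. Gao, B. Dai, C. Szepesv\'ari, D. Schuurmans. Leveraging non-uniformity in first-order non-convex optimization. \emph{ICML}, 2021.
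\bibitem{MMMP} A. Montenegro, M. Mussi, A. M. Metelli, M. Papini. Learning optimal deterministic policies with stochastic policy gradients. \emph{ICML}, 2024.
\bibitem{Naskar} A. Naskar, S. Ganesh, N. Saxena, W. U. Mondal, V. Aggarwal. Beyond uniform Fisher non-degeneracy: Exploratory compatible regression for policy optimization. arXiv:2612.38297, 2026.
\bibitem{Pin} I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.}, 1994.
\bibitem{Put} M. L. Puterman. \emph{Markov Decision Processes}. Wiley, 1994.
\bibitem{Sutton} R. Sutton, D. McAllester, S. Singh, Y. Mansour. Policy gradient methods for reinforcement learning with function approximation. \emph{NeurIPS}, 1999.
\bibitem{ZFHG} W. Zhang, Z. Fan, J. He, Q. Gu. Achieving constant regret in linear Markov decision processes. \emph{NeurIPS}, 2024.
\bibitem{ZHFG} W. Zhang, J. He, Z. Fan, Q. Gu. On the interplay between misspecification and sub-optimality gap in linear contextual bandits. \emph{ICML}, 2023.
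\end{thebibliography}

\appendix

\section{General Properties of Unichain Markov Chains}

We use Azuma's inequality in its Euclidean form \cite[Theorem 3.5]{Pin}: martingale differences $X_1,\dots,X_N$ of norm at most $a$ satisfy $\Pr(\|\sum_k X_k\|\ge t)\le2e^{-t^2/(2Na^2)}$. We also use Dobrushin's contraction. If any two rows of a stochastic matrix are within $\rho$ in total variation, then the matrix contracts total variation distances and spans by the factor $\rho$.

\begin{lemma}\label{lem:chain}
Let $\pi$ be unichain with $\tau(\pi)\le\tau$, and let $\bar P^\pi=\frac1n\sum_{t<n}(P^\pi)^t$.
\begin{enumerate}
\item[(i)] Each row of $\bar P^\pi$ is within $1/16$ of $d^\pi$. If $s_0\sim\rho$, then $s_{\sigma_i}$ has law $\rho(\bar P^\pi)^i$, which is within $8^{-i}\|\rho-d^\pi\|_{\TV}$ of $d^\pi$.
\item[(ii)] Let $(I-P^\pi)y=f-\E_{d^\pi}[f]$ and $\E_{d^\pi}[y]=0$. Then $\|y\|_\infty\le\tau\spn(f)$ and $\|y\|_{L^2(d^\pi)}\le n\|f\|_{L^2(d^\pi)}$. In particular, $|V^\pi|\le\tau$ and $|A^\pi|\le3\tau$.
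\item[(iii)] For unichain $\pi'$, we have $\|d^{\pi'}-d^\pi\|_{\TV}\le2\tau\,\E_{s\sim d^{\pi'}}\|\pi'(\cdot|s)-\pi(\cdot|s)\|_{\TV}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from $\tau/n=1/16$ and Dobrushin's contraction.

For (ii), use $y-(P^\pi)^ty=\sum_{k<t}(P^\pi)^k(f-\E_{d^\pi}f)$. The right side is at most $\tau\spn(f)$ in absolute value, and the Ces\`aro limit of $(P^\pi)^ty$ is zero. This proves the first bound. Averaging over $t<n$ gives $\|y-\bar P^\pi y\|_2\le\frac n2\|f\|_2$ in $L^2(d^\pi)$. The operator $y\mapsto\bar P^\pi y-\E_{d^\pi}y$ has norm at most $1/8$ on $L^\infty(d^\pi)$ and at most $2$ on $L^1(d^\pi)$. By Riesz--Thorin, its norm on $L^2(d^\pi)$ is at most $1/2$. Hence $\|y\|_2\le\frac n2\|f\|_2+\frac12\|y\|_2$.

For (iii), take $0\le f\le1$. Then $\E_{d^{\pi'}}f-\E_{d^\pi}f=\E_{d^{\pi'}}[(P^{\pi'}-P^\pi)y]$ and $\spn(y)\le2\tau$.
\end{proof}

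At a state with $\Gamma(s)\ge u$, we have $1-\pi(a^*(s)|s)\le g^\pi(s)/u$. Part (iii), applied to the chain of $\pi^*$, therefore gives
\begin{equation}\label{eq:tv}
\|d^\pi-d^*\|_{\TV}\le2\tau\big(d^\pi(\{s:\Gamma(s)<u\})+\Delta(\pi)/u\big).
\end{equation}

\section{Proof of Lemma \ref{lem:smooth}}

Start from $s_0\sim d^{\pi_\theta}$, and let $X=\gap(s_{\sigma_\ell},a_{\sigma_\ell})\in[0,3\tau]$. For $t\ge0$, let $f(t)$ be the mean of $X$ when actions are drawn from $\pi_{\theta+tv}$. Then $f(0)=\Delta(\theta)$. The two policies are within $G_1t$ in total variation at every state, so Lemma \ref{lem:chain}(i) and (iii) give
\[
|f(t)-\Delta(\theta+tv)|\le6\tau^2G_1t\,8^{-\ell}.
\]
Dividing by $t$ and letting $t\downarrow0$ gives $|f'(0)+v^\top\nabla J(\theta)|\le6\tau^2G_18^{-\ell}$.

Let $\E$ refer to $\pi_\theta$, and put
\[
\Lambda=\prod_{k<B}\frac{\pi_{\theta+hv}(a_k|s_k)}{\pi_\theta(a_k|s_k)},\qquad S=\sum_{k<B}v^\top\psi_\theta(s_k,a_k).
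\]
Then $f(h)=\E[\Lambda X]$ and $f'(0)=\E[SX]$. Since $|\log\Lambda|\le G_1Bh\le1$, we have $f(h)\le e\Delta(\theta)$.

Also $|\log\Lambda-hS|\le G_2Bh^2/2\le1/2$. The inequality $e^y\le1+y+y^2$ on $[-1,1]$ gives
\[
\Lambda\le1+hS+G_2Bh^2+2h^2S^2 .
\]
The sum $S$ is a martingale, so $S^2\le2B\ell G_1^2$ except with probability $2e^{-\ell}$. In all cases $h^2S^2\le1$. As $X\ge0$,
\[
f(h)\le\Delta(\theta)+hf'(0)+Lh^2\Delta(\theta)+12\tau e^{-\ell}.
\]
Replacing $f(h)$ by $\Delta(\theta+hv)$ and $f'(0)$ by $-v^\top\nabla J(\theta)$ costs at most $12\tau^2G_1h8^{-\ell}\le\tau e^{-\ell}$. Finally, $13\tau e^{-\ell}\le T^{-2}$ because $T\ge M\ge16\tau$. Both claims follow.\qed

\section{Proof of Lemma \ref{lem:round}}

Write $\kappa=\kappa_i=1/(16b)$. We drop the superscript $\pi$, and use hats for quantities belonging to $\hat\pi$.

\subsection{Proof of Lemma \ref{lem:round}(i)}

The two policies can be coupled to agree for $n$ steps with probability at least $1-n\kappa\ge15/16$. Thus every row of $\bar P^{\hat\pi}$ is within $1/8$ of $d^\pi$, and $\bar P^{\hat\pi}$ contracts by $1/4$. Its stationary distribution is therefore unique. This shows that $\hat\pi$ is unichain and proves the mixing claim. The function $\hat V-\bar P^{\hat\pi}\hat V$ has span at most $n/2$. Hence $\spn(\hat V)\le n/2+\spn(\hat V)/4$, that is, $\spn(\hat V)\le2n/3$.

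Since $\hat\pi\le\pi/(1-\kappa)$ and $(1-\kappa)^{-b}\le2$, from any common start we have
\begin{equation}\label{eq:dom}
\E^{\hat\pi}[X]\le2\,\E^\pi[X]\quad\text{for every nonnegative function $X$ of }(s_t,a_t)_{t<b}.
\end{equation}
Start from $d^\pi$ and take $X=\gap(s_{\sigma_i},a_{\sigma_i})$. This gives $\hat\Delta\le2\Delta+3\tau4^{-i}$.

\subsection{Proof of Lemma \ref{lem:round}(ii)}

We have $\Delta=\E_{d^*}[z]\le\gamma+x\le2\gamma$, so $\hat\Delta\le5\gamma$ by (i). If $m>1/(2n)$, then $5\gamma\le um$ and we are done. Assume $m\le1/(2n)$, and note that $b\gamma\le\kappa u/24$.

\textbf{Step 1: $W$ is small on most of $d^*$.} Choose $s^\circ$ with $W(s^\circ)=0$. By \eqref{eq:W}, $\bar P^\pi W(s^\circ)\le n\Delta/2\le n\gamma$. Markov's inequality and Lemma \ref{lem:chain}(i) give $d^\pi(W>8n\gamma)\le3/16$. By \eqref{eq:tv}, $\|d^\pi-d^*\|_{\TV}\le2\tau(m+2\gamma/u)\le1/8$. Hence
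\[
d^*(W>8n\gamma)\le5/16 .
\]

\textbf{Step 2: A pointwise bound on $W$.} Split $z=z_1+z_2$, where $z_1$ is $z$ clipped to $[-\gamma,\gamma]$. Then $\|z_2\|_{L^2(d^*)}=x$. By the second equation in \eqref{eq:two} and Lemma \ref{lem:chain}(ii), there is a constant $w$ such that
\[
W=w+y_1+y_2,\qquad |y_1|\le n\gamma/8,\qquad \|y_2\|_{L^2(d^*)}\le nx .
\]
Chebyshev's inequality gives $d^*(|y_2|>2n\gamma)\le1/4$. With Step 1, some state has both $W\le8n\gamma$ and $|y_2|\le2n\gamma$. Thus $w\le(10+\frac18)n\gamma$, and at every state
\begin{equation}\label{eq:Wy}
W\le11n\gamma+|y_2| .
\end{equation}

\textbf{Step 3: Where rounding fails.} Suppose that $\Gamma(s)\ge u$ and $\hat\pi(\cdot|s)\ne\pi^*(\cdot|s)$. Then $\pi(a^*(s)|s)<1-\kappa$, so $g(s)\ge\kappa u$. By \eqref{eq:W} and \eqref{eq:Wy},
\[
|y_2(s)|\ge\kappa u-2\gamma-11n\gamma\ge\kappa u/2 .
\]

\textbf{Step 4: The cost of a failure.} The first equation in \eqref{eq:two}, for $\hat\pi$, gives
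\[
\hat W(s)=\E_s^{\hat\pi}\Big[\sum_{t<\sigma_i}\gap(s_t,a_t)\Big]-\hat\Delta\,\E[\sigma_i]+(\bar P^{\hat\pi})^i\hat W(s).
\]
Subtract the same identity at a state where $\hat W=0$. Gaps are nonnegative and $\spn(\hat W)\le2\tau+2n/3\le n$. Using \eqref{eq:dom} and then \eqref{eq:two} for $\pi$, we get
\[
\hat W(s)\le2\,\E_s^{\pi}\Big[\sum_{t<b}\gap(s_t,a_t)\Big]+n4^{-i}\le2W(s)+2b\Delta+\gamma .
\]
The second equation in \eqref{eq:two} and the bound \eqref{eq:Wy} now yield
\[
\hat z\le\hat\Delta+\hat W\le27b\gamma+2|y_2|\le2\kappa u+2|y_2| .
\]
If $|y_2(s)|\ge\kappa u/2$, this is at most $6|y_2(s)|\le12y_2(s)^2/(\kappa u)$. If $|y_2(s)|<\kappa u/2$, it is at most $3\kappa u\le u$. In the latter case, if also $\Gamma(s)\ge u$, then $\hat\pi$ agrees with $\pi^*$ at $s$ by Step 3, and so $\hat z(s)=0$. Therefore
\[
\hat z(s)\le u\,\mathbf1\{\Gamma(s)<u\}+\frac{12\,y_2(s)^2}{\kappa u}.
\]
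Taking the mean under $d^*$ gives $\hat\Delta\le um+192n^2bx^2/u$.\qed

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Both bounds are trivial if $T<M$, so assume $T\ge M$. Write $\varepsilon=\sqrt{2\eb}$.

\subsection{Accuracy of the estimates}

If $\pi=\pi_\theta$ is followed after time $\sigma$, telescoping the Bellman equation gives
\begin{equation}\label{eq:Y}
\E[Y\mid s_\sigma=s,a_\sigma=a]=A^\pi(s,a)+V^\pi(s)+J(\pi)(1+\E\sigma')-\E[V^\pi(s_{\sigma+\sigma'+1})\mid s,a].
\end{equation}
The last term is at most $2\tau8^{-\ell}$ in absolute value. The two middle terms do not depend on $a$, and $\sum_a\pi(a|s)\psi_\theta(s,a)=0$.

Consequently, given the history before a block, $h\psi_\theta Y$ has norm at most $1$ and mean within $3\cdot8^{-\ell}$ of $h\nabla J(\theta)$. By Lemmas \ref{lem:chain}(i) and \ref{lem:round}(i), the recorded reward has conditional mean within $4^{-\ell}$ of $J(\pi)$ for every policy that is played. A completed call has $\delta_j\ge T^{-1/2}$, so both biases are below $\delta_j/2$.

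By Azuma's inequality and a union bound, with probability at least $1-4Te^{-\ell}$ every completed call satisfies
\[
|\hat J-J(\pi)|\le\delta_j,\qquad\text{and, if }\pi=\pi_\theta,\qquad\|\hat\nabla-\nabla J(\theta)\|\le\delta_j/h .
\]
Call this event $\mathcal E$.

\subsection{Analysis under the event $\mathcal E$}

An accepted step increases $J$ by at least $\delta_j$, so the current parameter stays in $\Theta$. Let $\Delta_j$ be its suboptimality at the end of phase $j$, and put $\Delta_{-1}=1$. The sequence $\Delta_j$ is nonincreasing.

Let $\theta$ be the parameter at the end of phase $j$. The rejected step has true improvement below $5\delta_j$. Its direction $v$ satisfies $v^\top\nabla J(\theta)\ge\|\nabla J(\theta)\|-2\delta_j/h$. Lemma \ref{lem:smooth} gives $\|\nabla J(\theta)\|\le8\delta_j/h+Lh\Delta_j$, and hence
\[
G_1\|\omega^*_\theta\|\le\frac{G_1}{\mu}\|\nabla J(\theta)\|\le\eta_j+\Delta_j/2 .
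\]
Since $\Delta_j=\E_{\nu^*}[A^{\pi_\theta}]\le\varepsilon+G_1\|\omega_\theta^*\|$, we obtain
\begin{equation}\label{eq:end}
\Delta_j\le2\varepsilon+2\eta_j,\qquad G_1\|\omega_\theta^*\|\le\varepsilon+2\eta_j .
\end{equation}
As $2\delta_j\le\eta_j$, the commitment test has the following consequences:
\begin{align}
\text{commitment in phase }j&\ \Longrightarrow\ \Delta(\hat\pi_j)\le\Delta_j-4\eta_j\le2\varepsilon-2\eta_j,\ \text{ so }\eta_j\le\varepsilon;\label{eq:yes}\\
\text{no commitment in phase }j&\ \Longrightarrow\ \Delta_j\le\Delta(\hat\pi_j)+6\eta_j .\label{eq:no}
\end{align}

\subsection{Regret decomposition}

Cut the trajectory into segments: the calls to \textsc{Estimate}, and the period after commitment. The policy $\pi$ and the length $N$ of a segment are determined when it starts. Its conditional expected regret is therefore at most $N\Delta(\pi)+\spn(V^\pi)\le N\Delta(\pi)+n$. A completed call in phase $j$ has $n\le N\eta_j$, and at most one segment is not a completed call.

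Give each step of phase $j$ the cost $\Delta(\pi)+\eta_j$, and each step after commitment the cost $\Delta(\pi)$. Then $\E[\Reg]$ is at most $n$ plus the expected total cost. Each cost is at most $2$, so the complement of $\mathcal E$ contributes at most $1$.

From now on we work on $\mathcal E$. Since $n4^{-i_j}\le\eta_j$, Lemmas \ref{lem:smooth} and \ref{lem:round}(i) show that
\begin{equation}\label{eq:step}
\text{each step of phase $j$ costs at most }3\Delta_{j-1}+2\eta_j .
\end{equation}
Let $T_j$ be the length of phase $j$. For any $f\ge0$, we claim that
\begin{equation}\label{eq:phase}
\Delta_{j-1}\le f+12\eta_j\quad\Longrightarrow\quad\text{phase $j$ costs at most }c\big(fT_j+\min\{\eta_jT,\,M/\eta_j\}\big).
\end{equation}
If $\eta_j\le f$, this is immediate from \eqref{eq:step}. Otherwise at most $\Delta_{j-1}/\delta_j\le13\chi$ steps are accepted. Each call lasts at most $cB\ell\chi^2/\eta_j^2$ time steps, so $T_j\le cM/\eta_j^2$. Now \eqref{eq:step} gives the claim again.

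\subsection{Proof of Theorem \ref{thm:main}(a)}

By \eqref{eq:end}, the hypothesis of \eqref{eq:phase} holds in every phase with $f=2\varepsilon$. By \eqref{eq:yes}, each step after commitment costs at most $2\varepsilon$. Finally, $\sum_j\min\{\eta_jT,M/\eta_j\}\le c\sqrt{MT}$.\qed

\subsection{Proof of Theorem \ref{thm:main}(b)}

\textbf{Case 1: $\varepsilon>2\gamma$.} Minkowski's inequality gives $\sqrt{2\eb(\gamma)}\ge\varepsilon-\gamma\ge\varepsilon/2$. Hence $\varepsilon\le\varepsilon^2/(2\gamma)\le4\eb(\gamma)/\gamma$. Also $\sqrt{MT}\le T\gamma+M/\gamma\le T\varepsilon+M/\gamma$. Thus (b) follows from (a).

\textbf{Case 2: $\varepsilon\le2\gamma$.} Let $j_*$ be the first index with
\[
\eta_{j_*}\le\min\{\gamma,\ u\mu/(24G_1^2)\}.
\]
Then $i_{j_*}\le c_1\iota(1+\log(1/c_0))$ for an absolute constant $c_1$ that does not depend on $c_0$. Fix $c_0$ so small that this implies $7\gamma\le u/(384n^2i_{j_*}^2)$.

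Consider the end of a phase $j\le j_*$ with $\eta_j\le2\gamma$. By \eqref{eq:end}, $G_1\|\omega_\theta^*\|\le6\gamma$. Jensen's inequality then gives
\[
\|(|z^{\pi_\theta}|-7\gamma)_+\|_{L^2(d^*)}\le\sqrt{2\eb(\gamma)}\le\varepsilon\le7\gamma .
\]
Moreover $n4^{-i_j}\le\eta_j\le7\gamma$. Lemma \ref{lem:round}(ii) applies with $7\gamma$ in place of $\gamma$, and yields
\begin{equation}\label{eq:f}
\Delta(\hat\pi_j)\le f:=u\,m(u)+c\,\tau^3\iota\,\eb(\gamma)/u .
\end{equation}

We next check the hypothesis of \eqref{eq:phase} for each phase $j\le j_*$ that is started. It is trivial for $j=0$. If $\eta_{j-1}>2\gamma$, then \eqref{eq:end} gives $\Delta_{j-1}\le8\eta_j$. Otherwise \eqref{eq:no} and \eqref{eq:f} give $\Delta_{j-1}\le f+12\eta_j$. These phases therefore cost at most $c(fT+M/\eta_{j_*})$ in total.

If the algorithm commits in a phase $j\le j_*$, then $\eta_j\le\varepsilon\le2\gamma$ by \eqref{eq:yes}. By \eqref{eq:f}, each remaining step costs at most $f$.

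Suppose instead that phase $j_*$ ends without commitment, at parameter $\theta$. Consider a state with $\Gamma(s)\ge u$, and let $p=1-\pi_\theta(a^*(s)|s)$. The score has mean zero, so $\pi_\theta(a^*(s)|s)\|\psi_\theta(s,a^*(s))\|\le G_1p$. It follows that
\[
\sum_a\pi_\theta(a|s)\|\psi_\theta(s,a)\|^2\le2G_1^2p\le2G_1^2\,g^{\pi_\theta}(s)/u .
\]
At the other states this sum is at most $G_1^2$. Thus $\mu\le\operatorname{tr}F(\theta)\le2G_1^2(m(u)+\Delta_{j_*}/u)$. With \eqref{eq:no} and \eqref{eq:f},
\[
12\eta_{j_*}\le\frac{u\mu}{2G_1^2}\le u\,m(u)+\Delta_{j_*}\le2f+6\eta_{j_*}.
\]
Hence $\eta_{j_*}\le f/3$ and $\Delta_{j_*}\le3f$. By monotonicity, \eqref{eq:yes} and \eqref{eq:step}, every later step costs at most $10f$.

In all cases the total cost is at most $c(fT+M/\eta_{j_*})$. Since $1/\eta_{j_*}\le2/\gamma+48G_1^2/(u\mu)$, this proves (b).\qed

\section{Proof of Theorem \ref{thm:exp}}\label{app:exp}

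We may assume $T\ge K(H+2)B$, since otherwise the bound is trivial.

\subsection{Estimating the update direction}

We combine a coin-flip advantage estimate \cite{AKLM} with a stochastic Neumann series \cite{ABH}. To \emph{sample a pair}, follow $\pi_\theta$ for a fresh time $\sigma_\ell$, and draw $a\sim\beta_\theta(\cdot|s)$ at the state $s$ reached.

Sample one pair $(s,a)$ and a uniform sign $\xi$. Execute $a$ if $\xi=1$, and an action from $\pi_\theta$ otherwise. Then follow $\pi_\theta$ for a fresh time $\sigma'$. Let $Y$ be the reward collected in these $\sigma'+1$ steps, and set $\hat q=2\xi Y\psi_\theta(s,a)$. Starting from $w=0$, sample $H$ further pairs without executing their actions. For each of them, update
\[
w\gets w+G_1^{-2}\big(\hat q-\psi_\theta\psi_\theta^\top w\big).
\]
The result is $\hat w$. This takes at most $(H+2)B$ steps. Since $\|I-G_1^{-2}\psi_\theta\psi_\theta^\top\|\le1$ and $\|\hat q\|\le2G_1B$, we have $\|\hat w\|\le R$.

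Suppose first that each sampled state had law exactly $d^{\pi_\theta}$ given the past. Then \eqref{eq:Y} gives $\|\E\hat q-q_\theta\|\le4G_1\tau8^{-\ell}$, and independence gives
\[
\E\hat w=G_1^{-2}\sum_{t<H}(I-G_1^{-2}\Sigma_\theta)^t\,\E\hat q .
\]
The vector $q_\theta$ lies in the range of $\Sigma_\theta$, and $\|w_\theta\|\le3\tau G_1/\mu\le R$. Hence $\|\E\hat w-w_\theta\|\le2Re^{-\ell}$. By Lemma \ref{lem:chain}(i), the actual samples are within $(H+1)8^{-\ell}$ of these ideal ones in total variation. Writing $\E_k$ for expectation given the history before update $k$, we conclude that
\begin{equation}\label{eq:bias}
\|\E_k\hat w_k-w_{\theta_k}\|\le(2H+4)Re^{-\ell}\le R/\sqrt K .
\end{equation}

\subsection{A bound at each state}

We apply the NPG potential argument of \cite{AKLM} separately at each state. Fix $s$ and write $\psi_k=\psi_{\theta_k}(s,a^*(s))$. Assumption \ref{as:score} gives
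\[
D\ge\log\frac{\pi_{\theta_K}(a^*(s)|s)}{\pi_{\theta_0}(a^*(s)|s)}\ge\lambda\sum_{k<K}\psi_k^\top\hat w_k-\frac{KG_2\lambda^2R^2}{2}.
\]
By \eqref{eq:bias} and Azuma's inequality, with probability at least $1-2e^{-\ell}$,
\[
\frac1K\sum_{k<K}\psi_k^\top w_{\theta_k}\le\frac{R}{\sqrt K}\Big(\sqrt{2G_2D}+2G_1\sqrt{2\ell}+G_1\Big)\le\gamma .
\]
Let $\bar z,\bar g,\bar W,\bar\Delta$ be the averages of $z^\pi,g^\pi,W^\pi,\Delta(\pi)$ over the $K$ iterates, and put $x=(\bar z-2\gamma)_+\le3\tau$. On the event above,
\[
x(s)\le\frac1K\sum_{k<K}\big(|A^{\pi_{\theta_k}}(s,a^*(s))-\psi_k^\top w_{\theta_k}|-\gamma\big)_+ .
\]
Square this, take expectations, and average over $s\sim d^*$. No union bound over states is needed. With norms in $L^2(d^*)$, we get
\begin{equation}\label{eq:x}
\E\|x\|_2^2\le2\ex(\gamma)+18\tau^2e^{-\ell}.
\end{equation}

\subsection{Analysis of the vote}

Let $\hat\pi$ be the policy chosen by the vote. We show that, for every realization,
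\begin{equation}\label{eq:vote}
\Delta(\hat\pi)\le3\tau\|x\|_2^2/(4\gamma^2).
\end{equation}
This is trivial if $\|x\|_2>2\gamma$. Otherwise $\bar\Delta=\E_{d^*}[\bar z]\le4\gamma$. Put $i=\lceil\log_8(64\tau/\Gamma)\rceil$ and $b=ni$. Then $4\tau8^{-i}\le\Gamma/16$ and $b\le48\tau^2/\Gamma$.

Each iterate $\pi$ has $\spn(W^\pi)\le4\tau$. Starting at a zero of $W^\pi$, \eqref{eq:W} and Lemma \ref{lem:chain}(i) give $\E_{d^\pi}[W^\pi]\le b\Delta(\pi)+\Gamma/16$. Applying \eqref{eq:tv} with $u=\Gamma$ and averaging over the iterates gives
\[
\E_{d^*}[\bar W]\le(b+8\tau^2/\Gamma)\bar\Delta+\Gamma/16 .
\]
By \eqref{eq:two}, $\bar W\le P^*\bar W+2\gamma+x$. Iterating up to time $\sigma_i$ yields
\[
\bar W\le\E_{d^*}[\bar W]+\frac\Gamma{16}+2b\gamma+y\le\frac{320\tau^2\gamma}{\Gamma}+\frac\Gamma8+y,\qquad y:=\sum_{t<b}(P^*)^tx ,
\]
and $\|y\|_2\le b\|x\|_2$.

If the vote does not select $a^*(s)$, that action has average probability at most $1/2$. Then $\bar g(s)\ge\Gamma/2$, and \eqref{eq:W} gives $\bar W(s)\ge\Gamma/2-4\gamma$. Since $324/3000<1/8$, this forces $y(s)\ge\Gamma/4$. Such states have $d^*$-mass at most $16b^2\|x\|_2^2/\Gamma^2\le\|x\|_2^2/(4\gamma^2)$. The function $z^{\hat\pi}$ is at most $3\tau$ on them and vanishes elsewhere. This proves \eqref{eq:vote}.

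The expected regret is at most $K(H+2)B+T\,\E[\Delta(\hat\pi)]+2\tau$. Substitute \eqref{eq:x} and \eqref{eq:vote}. The term containing $e^{-\ell}$ contributes at most $1$, because $16\tau\le T$ and $\gamma^{-2}\le K\le T$.\qed

\section{Proof of Theorem \ref{thm:lower}}

Both constructions use four \emph{dummy} actions of reward zero. They share their total probability in the proportions
\[
\rho_k(t)=\tfrac14\big(1+\tfrac12\cos(t+k\pi/2)\big),\qquad k=0,1,2,3 .
\]
The first two derivatives of $\log\rho_k$ are bounded. Since $\sum_k\sin^2(t+k\pi/2)=2$, the Fisher information $\sum_k(\rho_k')^2/\rho_k$ lies in $[1/12,1/4]$. The parameter $\theta$ is a scalar. Transitions will not depend on the state or the action, so $\tau=1$ and $A^\pi(s,a)=r(s,a)-\sum_{a'}\pi(a'|s)r(s,a')$.

\subsection{Proof of Theorem \ref{thm:lower}(i)}

Take $N\ge2T$ states, with $\zeta N$ an integer. Every state of the trajectory is uniform and independent of the past. There are two actions $1,2$ besides the dummy actions. A fraction $\zeta$ of the states is \emph{hard}. At a hard state, one of the actions $1,2$ has reward $\Gamma$ and the other has reward $0$. At every other state, action $1$ has reward $1$ and action $2$ has reward $0$. The margin profile is as stated.

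Let $\xi=\Gamma\sqrt\zeta/4$. The policy $\pi_\theta$ gives the dummy actions the probabilities $\xi\rho_k(\theta)$. It gives actions $1$ and $2$ probability $(1-\xi)/2$ each at hard states, and probabilities $1-2\xi$ and $\xi$ elsewhere. Then $F\ge\xi/12$ and $J$ is constant, so $\omega^*_\theta=0$. Consequently $2\eb\le\zeta\Gamma^2+4\xi^2\le2\zeta\Gamma^2$.

Choose the rewarded action independently and uniformly at each hard state. The policy class does not depend on this choice. On its first visit to a hard state, any algorithm loses at least $\Gamma/2$ in expectation. At each time $t<T$, the state is hard and new with probability $\zeta(1-1/N)^t\ge\zeta/2$. The expected regret, averaged over the choices, is at least $T\zeta\Gamma/4$. Hence it is at least this large for some choice.\qed

\subsection{Proof of Theorem \ref{thm:lower}(ii)}

Take one state, with an action $a^*$ of reward $1$ and the four dummy actions. Then $m(1)=0$. For $\xi\le1/8$, give the dummy actions the probabilities $p(\theta)\rho_k(\sqrt\xi\,\theta)$, where $p(\theta)=\xi+\frac12\sin^2\theta$. Then $\Delta(\theta)=p(\theta)\ge\xi$, which proves the lower bound. Choose $\theta_0$ with $p(\theta_0)=1/4$, so that $\Theta=\{p\le1/4\}$.

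The Fisher information is $F=F_0+pI$, where $F_0=(p')^2/(p(1-p))$ and $I\in[\xi/12,\xi/4]$. The assumptions therefore hold with $\mu=\xi^2/12$ and with $G_1,G_2$ polynomial in $1/\xi$. We have $\omega^*_\theta=-p'/F$, $\psi_\theta(a^*)=-p'/(1-p)$ and $A^{\pi_\theta}(a^*)=p$. The residual at $a^*$ is thus
\[
p-pF_0/F=p^2I/F\in[0,p].
\]
If $p\le2\xi$, it is at most $2\xi$. If $2\xi<p\le1/4$, then $(p')^2=2(p-\xi)(1-2(p-\xi))\ge p/2$. In that case $F\ge1/2$ and the residual is at most $\xi$. Hence $\eb\le2\xi^2$.

For $u=1$, the tolerance $\gamma$ in Theorem \ref{thm:main}(b) is of order $1/\log^2(1/\xi)$. This exceeds $2\xi$ when $\xi$ is small. Then $\eb(\gamma)=0$, and Corollary \ref{cor}(iii) applies.\qed

\end{document}
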